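# The slowest minimax rate for a twice differentiable conditional distribution function under a small ball condition: finite-dimensional curves

Claude

*Autonomous unpublished manuscript*

*La vitesse minimax la plus lente pour une fonction de répartition conditionnelle deux fois différentiable sous une condition de petites boules : courbes de dimension finie*

**Abstract.** Let $X$ be a random curve in a space of dimension $d\ge2$. We estimate, at a fixed curve $x$, a conditional distribution function that is twice differentiable in the regressor. The small ball function $\phi_x$ is assumed continuous and reverse doubling. Local linear theory suggests an error of order $\phi_x^{-1}(k/n)^{\beta}+k^{-1/2}$ with $\beta=2$. For $d\ge4$, independent data and any such $\phi_x$, we show that the exponents $\beta\ge1$ for which this expression, balanced in $k$, is the minimax rate of some design are exactly those of $[\beta_d,2]$, where
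$$\beta_d=(d-1)(d-2)^{-(d-2)/(d-1)}.$$
For every such design, and under strong mixing conditions, a multiscale local linear estimate attains each exponent below $\beta_d$ (below $2$ if $d\le3$) along an infinite set of sample sizes. The restriction to such a set cannot be removed.

**Résumé.** Pour une fonction de répartition conditionnelle deux fois différentiable, des observations indépendantes en dimension $d\ge4$ et une fonction de petites boules continue vérifiant une condition de doublement inverse, les exposants de biais $\beta\ge1$ des vitesses minimax ponctuelles forment l'intervalle $[\beta_d,2]$. Sous des conditions de mélange fort, un estimateur local linéaire multi-échelle atteint tout exposant inférieur à $\beta_d$ le long d'une sous-suite.

## 1. Introduction

Convergence rates in nonparametric functional statistics are usually written in terms of the small ball function $\phi_x(r)=\mathbb P(\|X-x\|<r)$ (see [8]). A local constant estimate with bandwidth $h$ has a bias of order $h$ and a variance of order $1/(n\phi_x(h))$. Local linear estimates were brought to this setting in order to reduce the bias (see [3] and [4]). Almanjahie, Chikr Elmezouar, Laksaci and Rachdi [1] consider such an estimate of the conditional distribution function (CDF), built on $k$ nearest neighbors and $J$ basis functions. For strongly mixing data, they state that
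$$|\widehat F(y,x)-F(y,x)|=O(J^{-1})+O\big(\phi_x^{-1}(k/n)^2\big)+O_{a.co.}\big(\sqrt{\ln n/k}\big).\tag{1}$$
Apart from the invertibility of the empirical design matrix, their assumptions on the law of $X$ involve only $\phi_x$. They do not restrict the directions from which the data approach $x$.

This raises the question of which exponent can replace the $2$ in (1) when only $\phi_x$ is prescribed. On the real line, with a design density that is regularly varying at $x$, the exponent $2$ gives the minimax rate (Hall, Marron, Neumann and Titterington [10], Gaïffas [9]). These are the closest results to ours. For functional regressors, Chagny and Roche [6] obtain minimax rates for the CDF with smoothness at most one in $x$. Ferraty and Nagy [7] obtain a second-order bias, up to a truncation term, under a nondegeneracy condition on the local second moments of $X$, and local polynomials are studied in [12]. In density estimation, Bertin and Klutchnikoff [5] examine how the geometry of the support affects pointwise rates. To our knowledge, the range of rates compatible with a given $\phi_x$ has not been determined in any dimension $d\ge2$.

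We consider curves that lie in a space of dimension $d$, so that truncation plays no role. The answer is governed by
$$\beta_d=\min_{q\ge1}\big(q+q^{2-d}\big)=\begin{cases}2,&d=2,3,\\ (d-1)(d-2)^{-(d-2)/(d-1)},&d\ge4.\end{cases}\tag{2}$$
For instance, $\beta_4\approx1.890$, $\beta_5\approx1.755$, $\beta_{10}\approx1.417$ and $\beta_{100}\approx1.058$.

For $d\ge4$ and each continuous, reverse doubling small ball function, we construct one fixed design whose minimax rate has the bias exponent $\beta_d$ at all large sample sizes. It follows that (1) does not hold without a further condition on the design. We then prove that the example is extremal: no design in dimension $d$ imposes a smaller exponent at all large sample sizes.

The number $\beta_d^{\,d-1}=(d-1)^{d-1}/(d-2)^{d-2}$ is the constant that governs the search for a target on $d-1$ rays (see [2] and [13]). Our example is modeled on the cyclic geometric strategy for that problem, and our converse ends with a recurrence of the kind used there. The main work is to derive this recurrence for an arbitrary design. For this we modify the log-determinant argument of stochastic regression (see [14]).

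Section 2 describes the model and the estimate. Section 3 contains the results and their proofs.

## 2. The model and its estimation

Let $(X_i,Y_i)_{i\ge1}$ be identically distributed in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a Hilbert space of dimension $d\ge2$. We fix $(y,x)$, identify $\mathcal F$ with $\mathbb R^d$ and take $x=0$. The *design* $\mu$ is the law of $X_1$. Put
$$Z_i=\mathbb 1_{\{Y_i\le y\}},\qquad f(z)=F(y,z)=\mathbb E[Z_1\mid X_1=z].$$
Let $\mathcal C$ be the class of functions with values in $[0,1]$ that are $C^2$ on the unit ball, with gradient and Hessian of norm at most $1$ there. For independent observations, the minimax risk is
$$R_n(\mu)=\inf_{T_n}\ \sup\ \mathbb E|T_n-F(y,x)|.$$
The supremum is over all conditional laws with a continuous density such that $f\in\mathcal C$. The infimum is over all estimates, which may depend on $\mu$.

Our upper bound uses an estimate that involves neither $\mu$ nor a tuning parameter. Divide $\mathbb R^d\setminus\{0\}$ into $2d$ cones, according to the index and the sign of the first coordinate of largest modulus. For each integer $l\ge0$, these cones cut the shell $\{e^{-l-1}\le\|z\|<e^{-l}\}$ into a family $\mathcal A_l$ of $2d$ *cells of level $l$*. Let $k_l=\#\{i\le n:\|X_i\|<e^{-l}\}$ be the number of neighbors at that level. For $\theta=(\theta_0,\theta_1)\in\mathbb R\times\mathbb R^d$, set
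$$Q(\theta)=\|\theta\|^2+\sum_{l:\,k_l\ge1}\ \sum_{A\in\mathcal A_l}\frac{\Big(\sum_{i=1}^n\mathbb 1_A(X_i)\big(Z_i-\theta_0-\langle\theta_1,X_i\rangle\big)\Big)^2}{k_l+k_l^2e^{-4l}}.$$
We define $\widetilde F(y,x)=\widetilde\theta_0$, where $\widetilde\theta$ is the unique minimizer of $Q$. Each denominator is a variance bound plus a squared bias bound, in the spirit of the approximately linear models of [15]. All the neighborhoods of $x$ are thus used at once.

## 3. Asymptotic properties of the minimax risk and of the estimate $\widetilde F(y,x)$

We call a function $\phi:[0,1]\to[0,1]$ *admissible* if it is continuous, nondecreasing, positive on $(0,1]$ and reverse doubling. The last condition means that, for some $s>0$ and $C_0<\infty$,
$$\phi(\lambda r)\le C_0\lambda^s\phi(r)\quad\text{for all }\lambda,r\in(0,1].\tag{3}$$
For dependent data, with strong mixing coefficients $\alpha(\cdot)$, we assume that, for some $a>2$,
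$$\sum_n n^a\alpha(n)<\infty,\qquad \sup_{i\ne j}\mathbb P(\|X_i\|<r,\ \|X_j\|<r)\le C\phi_x(r)^{a/(a-1)}\quad(0<r\le1).\tag{4}$$

**Remark 3.1.** Assumption (4) consists of conditions (2) and (4) of [1], and it holds for independent data. Assumption (3) follows by iteration from condition (5) of [1]. It allows both $\phi(r)=r^s$ and exponential behavior such as $\phi(r)=\exp(-r^{-2})$.

For $\beta\ge1$ and $n$ large, define $h_n(\beta)\in(0,1]$ and $\psi_n(\beta)$ by
$$\psi_n(\beta)=h_n(\beta)^\beta=\big(n\phi(h_n(\beta))\big)^{-1/2}.$$
When $\phi$ is invertible, $\psi_n(\beta)$ is the value at which $\phi^{-1}(k/n)^\beta$ and $k^{-1/2}$ are equal. If $\phi(r)=r^s$, then $\psi_n(\beta)=n^{-\beta/(2\beta+s)}$.

**Theorem 1.** *Let $d\ge4$, let $\phi$ be admissible and let $\beta_d\le\beta\le2$. There is a design $\mu$ on $\mathbb R^d$, with $\phi_x=\phi$ on $[0,1]$, such that the following hold for independent data.*

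*(i) $R_n(\mu)\asymp\psi_n(\beta)$ as $n\to\infty$.*

*(ii) For every sequence of estimates $(T_n)$ and every positive sequence $\eta_n\to0$, there is a conditional law with $f\in\mathcal C$, not depending on $n$, for which*
$$\limsup_{n\to\infty}\ \mathbb P\big(|T_n-F(y,x)|\ge\eta_n\psi_n(\beta)\big)\ge\tfrac14 .$$

**Theorem 2.** *Let $d\ge2$, let $\mu$ be any design on $\mathbb R^d$ for which $\phi=\phi_x$ is admissible, and let $1\le\beta<\beta_d$. There is an infinite set $\mathcal N\subset\mathbb N$, depending only on $\mu$ and $\beta$, such that, under (4),*
$$\mathbb E|\widetilde F(y,x)-F(y,x)|=o\big(\psi_n(\beta)\big)\quad\text{as }n\to\infty,\ n\in\mathcal N.$$
*This holds uniformly over $f\in\mathcal C$ and over processes that satisfy (4) with given bounds. Moreover, there is $B=B(d,\beta,s)$ such that, for every small $r$, some $n\in\mathcal N$ satisfies $r^B\le h_n(\beta)\le r$.*

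For $\phi(r)=r^s$, the last assertion says that $\mathcal N$ meets $[N,N^B]$ for all large $N$.

**Corollary 1.** *Let $d\ge4$, let $\phi$ be admissible and let $\beta\ge1$. A design on $\mathbb R^d$ with $\phi_x=\phi$ on $[0,1]$ and $R_n(\mu)\asymp\psi_n(\beta)$ exists if and only if $\beta_d\le\beta\le2$.*

From dimension five on, more smoothness does not restore the exponent $2$.

**Theorem 3.** *Let $d\ge5$, let $\phi$ be admissible and put $\beta_d^*=d^{d/(d-1)}/(d-1)<2$. Replace $\mathcal C$ by its subclass of functions that are polynomials on the unit ball, with derivatives of all orders bounded by $1$ there. There is a design on $\mathbb R^d$, with $\phi_x=\phi$ on $[0,1]$, for which the minimax risk is at least $\psi_n(\beta_d^*)^{1+o(1)}$.*

We do not claim that $\beta_d^*$ is optimal. However, both $\beta_d$ and $\beta_d^*$ equal $1+(1+\ln d)/d+O(d^{-2}\ln^2d)$.

**Remark 3.2.** A small perturbation of the design of Theorem 1 is infinite-dimensional, satisfies the assumptions of [1], including the invertibility of the design matrix, and violates (1).

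**Remark 3.3.** Theorem 2 cannot hold with $\mathcal N=\mathbb N$ for any $\beta\in(1,\beta_d)$, whatever the estimate. Indeed, for each $\beta\in(1,2)$ and each admissible $\phi$, some design in the plane with $\phi_x=\phi$ has $\limsup_n R_n(\mu)/\psi_n(\beta)>0$.

These two remarks are proved after Theorem 1. In the proofs, $C$ denotes a constant that does not depend on $n$ and may change from line to line. We put $p=d-1$. By (3), we can fix an integer $L\ge1$ such that $c=e^{-L}$ satisfies $\phi(cr)\le\phi(r)/2$ for all $r\le1$.

We also need to compare two exponents $1\le\beta<\gamma$. Write $h_n(\beta)=\lambda h_n(\gamma)$. Then $\lambda\le1$, and (3) gives $1\le C_0\lambda^{s+2\beta}h_n(\gamma)^{2\beta-2\gamma}$. Hence
$$h_n(\beta)\le h_n(\gamma),\qquad \psi_n(\beta)\ge C^{-1}h_n(\gamma)^{\gamma'},\qquad\text{where }\gamma'=\beta+\frac{2\beta(\gamma-\beta)}{s+2\beta}<\gamma.\tag{5}$$

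### 3.1. Proofs of the lower bounds

Fix laws $P_0$ and $P_1$ with smooth densities, supported in $(y-1,y)$ and $(y,y+1)$ respectively. To a function $f$ we associate the conditional law $f(z)P_0+(1-f(z))P_1$, for which $F(y,z)=f(z)$. If $\phi(1)<1$, the remaining mass of each design below is placed outside the unit ball, where we take $f=1/2$. We use the classical two-point method (see [16, Chapter 2]) in the following form.

**Lemma 1.** *Suppose that $f_\pm=f_0\pm\varepsilon g$ take values in $[1/4,3/4]$, with $0<\varepsilon\le1/16$ and $\int g^2d\mu\le4/n$. For independent data and any estimate $T_n$,*
$$\tfrac12\sum_\pm\mathbb P_{f_\pm}\big(|T_n-f_\pm(0)|\ge\varepsilon|g(0)|\big)\ge\tfrac14 .$$

**Proof.** The Kullback–Leibler divergence between the two samples is at most $\frac{16}3n\int(f_+-f_-)^2d\mu\le\frac13$. By Pinsker's inequality, their total variation distance is less than $1/2$. The conclusion follows because the two events $\{|T_n-f_\pm(0)|<\varepsilon|g(0)|\}$ are disjoint. □

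**The staircase.** Given $q>1$, put $\rho_i=\exp(-Kq^i)$ for $i\ge0$, with $K$ so large that $\rho_0\le1/4$ and $\rho_{i+1}\le\rho_i/4$. Let $e_0,\dots,e_p$ be an orthonormal basis, and let $\xi_i=e_{1+(i\bmod p)}$. For $0<r\le1$, define
$$i(r)=\min\{i\ge0:2\rho_i\le r\},\qquad u(r)=\sum_{i=i(r)}^{i(r)+p-1}\rho_i\xi_i,\qquad z(r)=u(r)+\sqrt{r^2-\|u(r)\|^2}\;e_0 .$$
Since $\|u(r)\|^2\le\frac4{15}r^2$, we have $\|z(r)\|=r$ and $\langle z(r),e_0\rangle>0$. Also $\langle z(r),\xi_i\rangle=\rho_{i'}$, where $i'$ is the least integer $\ge i(r)$ congruent to $i$ modulo $p$. Thus, for $i\ge p$,
$$\begin{aligned}
&0<\langle z(r),\xi_i\rangle<\rho_i&&\text{if }r<2\rho_i,\\
&\langle z(r),\xi_i\rangle=\rho_i&&\text{if }2\rho_i\le r<2\rho_{i-p},\\
&\langle z(r),\xi_i\rangle\in\{\rho_i,\rho_{i-p},\rho_{i-2p},\dots\}&&\text{if }r\ge2\rho_i .
\end{aligned}\tag{6}$$
One coordinate serves to produce the prescribed radius. Each of the others is constant over long ranges of radii, on which its slope is confounded with the intercept.

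**Proof of Theorem 1.** Take $q=(p-1)^{1/p}>1$, so that $q+q^{1-p}=\beta_d$ and
$$\rho_i\rho_{i-p}=\rho_{i-1}^{\beta_d}.\tag{7}$$
Let $R$ have distribution function $\phi$ on $[0,1]$. Given $R\in[c^{l+1},c^l)$, set
$$X=-Re_0\ \text{ with probability }\ \frac{\phi(c^{2(l+1)/\beta})}{\phi(c^l)},\qquad X=z(R)\ \text{ otherwise}.$$
Then $\|X\|=R$, so $\phi_x=\phi$. The segment $E_l=\{-re_0:c^{l+1}\le r<c^l\}$ satisfies
$$\tfrac12\phi(c^{2(l+1)/\beta})\le\mu(E_l)\le\phi(c^{2(l+1)/\beta}).$$

Let $n$ be large, $h=h_n(\beta)$ and $\psi=h^\beta$. Define $l_n$ by $c^{l_n+1}\le\sqrt\psi<c^{l_n}$, that is, $c^{2(l_n+1)/\beta}\le h<c^{2l_n/\beta}$. Since $c^{2/\beta}\le c$, we obtain
$$\sum_{l\ge l_n}\mu(E_l)\le2\phi(h),\qquad\mu(E_l)\ge\tfrac12\phi(h)\quad\text{for }l<l_n.\tag{8}$$

*Upper bound in (i).* For $l\in\{l_n-1,l_n-3\}$, put
$$\bar Z_l=\frac1{n\mu(E_l)}\sum_{i=1}^nZ_i\mathbb 1_{E_l}(X_i),\qquad r_l=\mathbb E[R\mid X\in E_l].$$
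Taylor's formula gives $\mathbb E\bar Z_l=f(0)-r_l\langle\nabla f(0),e_0\rangle+O(\psi)$, and (8) gives $\operatorname{Var}\bar Z_l\le2\psi^2$. The ratio $\lambda=r_{l_n-1}/r_{l_n-3}$ is at most $c$. Hence the estimate $(\bar Z_{l_n-1}-\lambda\bar Z_{l_n-3})/(1-\lambda)$ has risk $O(\psi)$.

*Lower bound in (i).* Let $i=i(h)$, which is at least $p$ for large $n$, and let $\rho=\rho_{i-p}$. Since $2\rho_i\le h<2\rho_{i-1}$ and $\beta_d\le\beta\le2$, identity (7) gives
$$\psi\le4\rho_i\rho\le4\rho^2.\tag{9}$$
Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$g_n(z)=\psi\left[\chi\Big(-\frac{\langle z,e_0\rangle}{\sqrt\psi}\Big)-\frac{\langle z,\xi_i\rangle}{\rho_i}\right]\chi\Big(\frac{\|z\|^2}{\rho^2}\Big).$$
On $\{\|z\|\le\rho\}$, the derivatives of orders $0,1,2$ of $\psi[\cdots]$ are $O(\rho^2)$, $O(\rho)$ and $O(1)$, by (9). Those of the last factor are $O(1)$, $O(\rho^{-1})$ and $O(\rho^{-2})$. So there is an absolute constant $\varepsilon\in(0,1/16]$ such that $\varepsilon g_n$ and its first two derivatives are bounded by $1/4$.

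We have $g_n(0)=\psi$. By (6), $g_n(z(r))=0$ for all $r\ge2\rho_i$: the bracket vanishes if $r<2\rho$, and the last factor vanishes otherwise. For $r<2\rho_i$, we have $|g_n(z(r))|\le\psi$. Finally, $|g_n(-re_0)|\le\psi\mathbb 1_{\{r<\sqrt\psi\}}$. With (8), this yields
$$\int g_n^2\,d\mu\le3\psi^2\phi(h)=3/n .$$
Lemma 1 with $f_0=1/2$ gives $R_n(\mu)\ge\varepsilon\psi/4$.

*Proof of (ii).* Choose large integers $n_1<n_2<\cdots$ with $\eta_{n_j}\le\varepsilon2^{-j}$. For independent uniform signs $\sigma_j$, the function
$$f_\sigma=\tfrac12+\varepsilon\sum_{j\ge1}\sigma_j2^{-j}g_{n_j}$$
belongs to $\mathcal C$ and takes values in $[1/4,3/4]$. Apply Lemma 1 with all signs but $\sigma_j$ fixed. It shows that the mean over $\sigma$ of $\mathbb P_{f_\sigma}(|T_{n_j}-f_\sigma(0)|\ge\eta_{n_j}\psi_{n_j}(\beta))$ is at least $1/4$. By the reverse Fatou lemma, the upper limit of these probabilities is at least $1/4$ for some $\sigma$. □

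**Proof of Remark 3.2.** Take $d=4$, $\phi(r)=r^s$ and $\beta=\beta_4$. Embed $\mathbb R^4$ in a Hilbert space with orthonormal basis $(e_j)_{j\ge0}$, and put
$$X'=X+e^{-1/R}\sum_{j\ge0}2^{-j-1}U_je_j,$$
where the $U_j$ are uniform on $[-1,1]$, mutually independent and independent of $X$. The small ball function of $X'$ is continuous, strictly increasing on $[0,1]$, and equivalent to $r^s$ at $0$. Any finite set of coordinates of $X'$ has a joint density. So the design matrix of [1] is almost surely invertible as soon as $J+1$ observations have positive weights.

The formula for $g_n$ and the bounds on its derivatives remain valid in the Hilbert space. Since $\|X'\|\ge R/2$, both $g_n(X)$ and $g_n(X')$ vanish when $R\ge2\rho$. Hence $|g_n(X')-g_n(X)|\le Ce^{-1/(2\rho)}$. As $\rho\le h^{q^{-p}}$, this bound decreases faster than any power of $n$. Thus $\mathbb Eg_n(X')^2\le4/n$ for large $n$, and (ii) holds for $X'$ with the same proof.

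Now take independent data, $k=\lceil n^{4/(4+s)}\rceil$ and $J=\lfloor k/2\rfloor$. The condition $k\ge Cn^{4/(a+1)+\eta}$ of [1] holds, since $a$ can be taken arbitrarily large. Then (1) would give an error $O(n^{-2/(4+s)}\sqrt{\ln n})$ for every $f\in\mathcal C$. This contradicts (ii), because $\beta_4<2$. □

**Proof of Remark 3.3.** Take $p=1$, $q=1/(\beta-1)$ and $X=z(R)$. For large $i$, put $h=2\rho_i$, $\psi=h^\beta$ and $n=\lfloor1/(\psi^2\phi(h))\rfloor$. Since $\rho_i^\beta=\rho_i\rho_{i-1}$, inequality (9) holds, and the same function $g_n$ gives $R_n(\mu)\ge\varepsilon\psi/4$. Moreover $h_n(\beta)\ge h$, so $\psi_n(\beta)\le(n\phi(h))^{-1/2}\le\sqrt2\,\psi$. □

**Proof of Theorem 3.** Take $q=d^{1/p}$ and $X=z(R)$, and note that $q/(1-q^{-p})=\beta_d^*$. Let $h=h_n(\beta_d^*)$, $\psi=\psi_n(\beta_d^*)$ and $i=i(h)$. Define
$$P(z)=\prod_{0\le j\le i/p}\big(\rho_{i-jp}-\langle z,\xi_i\rangle\big).$$
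By (6), $P(z(r))=0$ for $r\ge2\rho_i$, and $0\le P(z(r))\le P(0)$ otherwise. Also
$$P(0)\ge\rho_i^{1/(1-q^{-p})}=\rho_{i-1}^{\beta_d^*}\ge\psi/4.$$
As a polynomial in $\langle z,\xi_i\rangle$, $P$ has degree $D=O(\ln\ln(1/h))$, and the moduli of its coefficients have sum at most $\prod_j(1+\rho_j)\le2$. Therefore $g=\psi P/(8\,D!\,P(0))$ and all its derivatives are bounded by $1$ on the unit ball. With $g=0$ outside that ball, $\int g^2d\mu\le\psi^2\phi(h)=1/n$. Since $g(0)=\psi/(8\,D!)=\psi^{1+o(1)}$, Lemma 1 with $f_0=1/2$ and $\varepsilon=1/16$ concludes the proof. □

### 3.2. Proof of the upper bound

Dependence enters only through the following standard estimate.

**Lemma 2.** *Under (4), if $|g(z,y')|\le\mathbb 1_{\{\|z\|<r\}}$ with $r\le1$, then $\operatorname{Var}\sum_{i\le n}g(X_i,Y_i)\le Cn\phi(r)$.*

**Proof.** Each variance is at most $\phi(r)$. The covariance at lag $j\ge1$ has modulus at most $C\phi(r)^{a/(a-1)}$, by (4) and because $a/(a-1)<2$. Its modulus is also at most $4\alpha(j)$, by the covariance inequality for variables bounded by $1$ (see [11]). Use the first bound for $j\le D=\phi(r)^{-1/(a-1)}$ and the second for $j>D$. The sum over the lags is at most $C\phi(r)+CD^{-a}\le C\phi(r)$. □

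The next lemma is the core of the proof. It shows that, for suitable $m$, a slope that is controlled at the first $m$ scales is controlled at all the finer ones.

**Lemma 3.** *Let $\delta>0$ and $1<\gamma<(1-3\delta)\beta_d$. Let $1\le t_1<t_2<\cdots$ satisfy $t_{j+1}-t_j\to\infty$ and $t_{j+1}/t_j\to1$. Let $v_j\in\mathbb R^d$ satisfy $C_1^{-1}\le e^{t_j}\|v_j\|\le C_1$. Call an index $m$ good if every $b\in\mathbb R^d$ such that*
$$\|b\|\le1,\qquad|\langle b,v_j\rangle|\le e^{-\min(2t_j,\gamma t_m)}\quad\text{for all }j\le m,\tag{10}$$
*also satisfies $|\langle b,v_j\rangle|\le e^{-(\gamma-\delta)t_m}$ for all $j>m$.*

*There is $M=M(d,\gamma,\delta)$ such that, for every large $m_0$, some good $m\ge m_0$ has $t_m\le2^Mt_{m_0}$.*

**Proof.** Put
$$\eta=\beta_d-\frac{\gamma}{1-3\delta}>0,\qquad N_0=p+\lceil2/\delta\rceil,\qquad M=N_0+p\lceil1/\eta\rceil.$$
Suppose that the conclusion fails for arbitrarily large $m_0$. The symbol $o(\cdot)$ refers to $m_0\to\infty$ along these values.

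*Step 1: a chain of indices.* Let $m$ be large and not good, and let $b$ be a vector that shows this. Choose $m'>m$ to maximize $e^{\delta t_j/4}|\langle b,v_j\rangle|$ over $j>m$. This is possible because that sequence tends to $0$. With $D=|\langle b,v_{m'}\rangle|$, we have
$$C_1e^{-(1-\delta/4)t_{m'}}\ge e^{\delta t_{m'}/4}D\ge e^{-(\gamma-5\delta/4)t_m}.$$
Since $\gamma<2$, this forces $t_{m'}\le2t_m$ for large $m$. Therefore
$$t_{m'}\le2t_m,\qquad e^{\gamma t_m}D\ge e^{3\delta t_m/4},\qquad|\langle b,v_j\rangle|\le De^{\delta(t_{m'}-t_j)/4}\quad(j>m).\tag{11}$$
By the first inequality and our supposition, we can define $m_i=(m_{i-1})'$ for $i=1,\dots,M$. Put $u_i=t_{m_i}$ and $w_i=v_{m_i}$. Then $u_0<u_1<\dots<u_M\le2^Mu_0$.

*Step 2: an increasing family of matrices.* Let $\omega_j=1$ if $j\in\{m_1,\dots,m_M\}$, and $\omega_j=e^{-\delta t_j}$ otherwise. For $T\ge0$, define
$$G(T)=I+\sum_{j\ge1}\omega_je^{2\min(2t_j,T)}v_jv_j^{\top},\qquad H_i(T)=e^{2T}\langle w_i,G(T)^{-1}w_i\rangle.$$
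We claim that, uniformly in $1\le i\le M$ and $T\ge\gamma u_{i-1}$,
$$H_i(T)\ge1-o(1).\tag{12}$$
The matrix $e^{-2T}G(T)$ is nonincreasing in $T$, so $H_i$ is nondecreasing. It is therefore enough to treat $T=\gamma u_{i-1}$.

Take $m=m_{i-1}$, with $b$, $m'$ and $D$ as in Step 1. For $m<j<m'$, we have $\omega_j=e^{-\delta t_j}$ and $t_{m'}-t_j\le t_j$. So (10) and (11) give
$$\langle b,G(T)b\rangle\le1+m+e^{2T}D^2\Big(\sum_{m<j<m'}e^{-\delta t_j/2}+1+\sum_{j>m'}e^{-\delta(t_j-t_{m'})/2}\Big).$$
Both sums are $o(1)$, since $t_{j+1}-t_j\to\infty$. Also $1+m=o(e^{2T}D^2)$, by (11). The Cauchy–Schwarz inequality $D^2\le\langle b,G(T)b\rangle\langle w_i,G(T)^{-1}w_i\rangle$ now proves (12).

Let $\Lambda(T)$ be the largest eigenvalue of $G(T)$. If $2t_j\le T<2t_{j+1}$, then $\Lambda(T)\ge C_1^{-2}e^{(2-\delta)t_j}$. Since $t_{j+1}/t_j\to1$, there is $T_0$, independent of $m_0$, such that
$$\Lambda(T)\ge e^{(1-\delta)T}\quad\text{for }T\ge T_0.\tag{13}$$

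*Step 3: a potential for the other $p$ eigenvalues.* Fix $N$ with $p\le N\le M$. Put $\tau=u_{N-p}$ and $\vartheta(\lambda)=\ln\big(\lambda/(\lambda+e^{2\tau})\big)$. Let $\Psi(T)$ be the sum of $\vartheta$ over the $p$ smallest eigenvalues of $G(T)$, that is,
$$\Psi=\ln\det G-\ln\det(G+e^{2\tau}I)-\vartheta(\Lambda).$$
This function is locally Lipschitz. Since $G\succeq I$,
$$-p\ln(1+e^{2\tau})\le\Psi(T)\le0.\tag{14}$$

At almost every $T$, both $G$ and $\Lambda$ are differentiable. Let $v$ be a unit eigenvector for $\Lambda(T)$ at such a point. The function $\Lambda(\cdot)-\langle v,G(\cdot)v\rangle$ is nonnegative and vanishes at $T$, so $\Lambda'(T)=\langle v,G'(T)v\rangle$. Consequently $\Psi'=\operatorname{tr}(\Pi G')$, where
$$\Pi=\vartheta'(G)-\vartheta'(\Lambda)vv^\top,\qquad G'(T)=2e^{2T}\sum_{j:\,2t_j>T}\omega_jv_jv_j^\top .$$
Since $\vartheta'(\lambda)=\lambda^{-1}-(\lambda+e^{2\tau})^{-1}>0$, the spectral decomposition of $G$ shows that
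$$\Pi\succeq0\qquad\text{and}\qquad\Pi\succeq G^{-1}-(e^{-2\tau}+\Lambda^{-1})I.$$

For $1\le i\le N$, consider the possibly empty interval
$$I_i=\{T:\ \gamma u_{i-1}\le T\le(1-2\delta)u_i+\min(u_i,\tau)\}.$$
On $I_i$ we have $T<2u_i$, so $w_i$ appears in $G'(T)$ with $\omega_{m_i}=1$. Because $\Pi\succeq0$, all the other terms of $G'$ can be discarded. Using (13), we obtain, for almost every $T\ge0$,
$$\Psi'(T)\ge2\sum_{i=1}^N\mathbb 1_{I_i}(T)\Big(H_i(T)-C_1^2e^{2(T-u_i-\tau)}-C_1^2e^{(1+\delta)T-2u_i}\Big).$$
On $I_i$ we have $T\le u_i+\tau$ and $(1+\delta)T\le2u_i$. So each of the two exponentials has integral at most $1$ over $I_i$. Also $|I_i|\le2^{M+1}u_0$. Integrating, and using (12) and (14), we get
$$\sum_{i=1}^N|I_i|\le p\tau+o(u_0).\tag{15}$$

*Step 4: the recurrence.* Put $S_N=u_0+\dots+u_N$. We have
$$|I_i|\ge(1-2\delta)u_i+\min(u_i,\tau)-\gamma u_{i-1},\qquad\sum_{i=1}^N\min(u_i,\tau)=S_{N-p}-u_0+p\tau.$$
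For large $m_0$, inequality (15) therefore gives
$$(1-2\delta)S_N+S_{N-p}\le\gamma S_{N-1}+2u_0\qquad(p\le N\le M).$$
If $N\ge N_0$, then $2u_0\le\delta S_N$, and hence $S_N+S_{N-p}\le(\beta_d-\eta)S_{N-1}$. In terms of the ratios $q_N=S_N/S_{N-1}>1$, this reads
$$q_N+\frac1{q_{N-1}\cdots q_{N-p+1}}\le\beta_d-\eta\qquad(N_0\le N\le M),$$
where the product is empty if $p=1$.

In particular, $q_N\le2$ in this range. If the $p-1$ ratios in the product are at most some $\bar q\ge1$, then (2) gives
$$q_N\le\beta_d-\eta-\bar q^{\,1-p}\le\bar q-\eta.$$
By induction on $\nu$, we obtain $q_N\le2-\nu\eta$ for $N_0+\nu p\le N\le M$. Taking $\nu=\lceil1/\eta\rceil$ gives $q_M\le1$, a contradiction. □

**Proof of Theorem 2.** Fix $\gamma=(\beta+\beta_d)/2$, and let $\gamma'$ be as in (5). Choose $0<\delta<\gamma-\gamma'$ such that $\gamma<(1-3\delta)\beta_d$.

*Step 1: cells and sample sizes.* For each $l$, the cells of levels $l,\dots,l+L-1$ have total mass at least $\phi(e^{-l})/2$. So one of them has mass at least $\kappa\phi(e^{-l})$, where $\kappa=1/(4dL)$. Apply this with $l=(j+j_0)^2$ for $j\ge1$. We obtain cells $A_j$, of integer levels $t_j=(j+j_0)^2+O(1)$, such that
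$$\mu(A_j)\ge\kappa\phi(e^{-t_j}).$$
By the definition of the cones, the barycenter $z_j=\mathbb E[X_1\mid X_1\in A_j]$ satisfies $e^{-t_j-1}/\sqrt d\le\|z_j\|\le e^{-t_j}$. Fix $j_0$ so large that the $t_j$ increase and $\|z_{j+1}\|\le\|z_j\|/2$ for all $j$. Then Lemma 3 applies to $v_j=z_j-z_{j+1}$.

Let $\mathcal N$ be the set of the integers
$$n=\big\lceil e^{2\gamma t}/\phi(e^{-t})\big\rceil,\qquad t=t_{m+1},\quad m\text{ good}.$$
It is infinite by Lemma 3. Fix such a pair $(m,n)$, and write $n_l=n\phi(e^{-l})=\mathbb Ek_l$. Then
$$e^{2\gamma t}\le n_t\le2e^{2\gamma t},\qquad e^{-t}/2\le h_n(\gamma)\le e^{-t}.\tag{16}$$

*Step 2: the criterion at the true parameter.* Let $\theta^*=(f(0),\nabla f(0))$. For $A\in\mathcal A_l$, put $N_A=\sum_i\mathbb 1_A(X_i)(Z_i-f(X_i))$. This variable is centered, and $|N_A|\le k_l$. By Taylor's formula, the term of $Q(\theta^*)$ indexed by $A$ is at most
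$$\big(2N_A^2/k_l+\tfrac12\big)\mathbb 1_{\{k_l\ge1\}}\le3k_l.$$
By Lemma 2 and Chebyshev's inequality, we also have
$$\mathbb E\Big[\frac{N_A^2}{k_l}\mathbb 1_{\{k_l\ge1\}}\Big]\le\frac{2\,\mathbb EN_A^2}{n_l}+\frac{n_l}2\,\mathbb P(k_l<n_l/2)\le C.$$
So this term has mean at most $C\min(1,n_l)$. By (3) and (16), $n_l\le2C_0e^{2\gamma t-s(l-t)}$ for $l\ge t$. Summing over the cells gives $\mathbb EQ(\theta^*)\le Ct$.

Put $\Gamma=2\sqrt{Q(\theta^*)}$, $(\Delta_0,\Delta_1)=\widetilde\theta-\theta^*$ and $\Delta(z)=\Delta_0+\langle\Delta_1,z\rangle$. The criterion $Q$ is the squared Euclidean norm of an affine function of $\theta$, and $Q(\widetilde\theta)\le Q(\theta^*)$. The triangle inequality therefore gives
$$\|(\Delta_0,\Delta_1)\|\le\Gamma,\qquad\Big|\sum_i\mathbb 1_A(X_i)\Delta(X_i)\Big|\le\Gamma\big(\sqrt{k_l}+k_le^{-2l}\big)\quad(A\in\mathcal A_l).\tag{17}$$

*Step 3: the error at the barycenters.* For $j\le m+1$, put
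$$W_j=\sum_i\mathbb 1_{A_j}(X_i)(1,X_i)-n\mu(A_j)(1,z_j),\qquad V_j=\sqrt{\frac{k_{t_j}}{n_{t_j}}}+\frac{k_{t_j}}{n_{t_j}}+\frac{\|W_j\|}{\sqrt{n_{t_j}}}.$$
By (16), $n_{t_j}\ge e^{2\gamma t_m}\ge1$. So Lemma 2 gives $\mathbb EV_j^2\le C$. Moreover,
$$n\mu(A_j)\Delta(z_j)=\sum_i\mathbb 1_{A_j}(X_i)\Delta(X_i)-\langle(\Delta_0,\Delta_1),W_j\rangle.$$
With (17) and $n\mu(A_j)\ge\kappa n_{t_j}$, this yields
$$|\Delta(z_j)|\le\kappa^{-1}\Gamma V_j\,e^{-\min(2t_j,\gamma t_m)}\qquad(j\le m+1).\tag{18}$$

*Step 4: extrapolation to $x$.* Let $U=\Gamma\big(1+\kappa^{-1}\sum_{j\le m+1}V_j\big)$. By the Cauchy–Schwarz inequality, $\mathbb EU\le Ct^2$. If $U=0$, then $\Delta=0$. Otherwise $b=\Delta_1/U$ satisfies (10), by (17), (18) and the identity $\langle\Delta_1,v_j\rangle=\Delta(z_j)-\Delta(z_{j+1})$.

Since $m$ is good and $z_{m+1}=\sum_{j>m}v_j$, we get
$$|\langle\Delta_1,z_{m+1}\rangle|\le U\sum_{j>m}\min\big(e^{-(\gamma-\delta)t_m},\,C_1e^{-t_j}\big)\le CU\,t\,e^{-(\gamma-\delta)t_m}.$$
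Now $\Delta_0=\Delta(z_{m+1})-\langle\Delta_1,z_{m+1}\rangle$. Using (18) once more, we conclude that
$$\mathbb E|\widetilde F(y,x)-F(y,x)|=\mathbb E|\Delta_0|\le Ct^3e^{-(\gamma-\delta)t_m}.$$
By (5) and (16), $\psi_n(\beta)\ge C^{-1}e^{-\gamma't}$. Since $\gamma-\delta>\gamma'$ and $t/t_m\to1$, the risk is $o(\psi_n(\beta))$. The constants do not depend on $f$, and they depend on the process only through $\mu$ and the bounds in (4).

Finally, given a small $r$, let $m_0$ be the least index with $t_{m_0}\ge\ln(1/r)$. Lemma 3 provides a good $m$ with $\ln(1/r)\le t\le(2^M+o(1))\ln(1/r)$. By (5) and (16), the corresponding $n$ satisfies $C^{-1}e^{-2t}\le h_n(\beta)\le e^{-t}$. So we may take $B=2^{M+2}$. □

**Proof of Corollary 1.** Sufficiency is Theorem 1(i). If $\beta<\beta_d$, Theorem 2 gives $\liminf_nR_n(\mu)/\psi_n(\beta)=0$ for every design with $\phi_x=\phi$.

If $\beta>2$, apply Lemma 1 to $g(z)=h^2\chi(\|z\|^2/h^2)$, with $h=h_n(2)$, $f_0=1/2$ and a small absolute constant $\varepsilon$. This gives $R_n(\mu)\ge C^{-1}\psi_n(2)$ for every such design, whereas $\psi_n(\beta)=o(\psi_n(2))$ by (5). □

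## References

[1] I.M. Almanjahie, Z. Chikr Elmezouar, A. Laksaci, M. Rachdi, kNN local linear estimation of the conditional cumulative distribution function: Dependent functional data case, C. R. Acad. Sci. Paris, Ser. I 356 (2018) 1036–1039.

[2] R. Baeza-Yates, J. Culberson, G. Rawlins, Searching in the plane, Inf. Comput. 106 (1993) 234–252.

[3] A. Baíllo, A. Grané, Local linear regression for functional predictor and scalar response, J. Multivar. Anal. 100 (2009) 102–111.

[4] A. Berlinet, A. Elamine, A. Mas, Local linear regression for functional data, Ann. Inst. Stat. Math. 63 (2011) 1047–1075.

[5] K. Bertin, N. Klutchnikoff, A minimax theory for pointwise density estimation on geometrically complex domains, arXiv:2611.38359, 2026.

[6] G. Chagny, A. Roche, Adaptive and minimax estimation of the cumulative distribution function given a functional covariate, Electron. J. Stat. 8 (2014) 2352–2404.

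[7] F. Ferraty, S. Nagy, Scalar-on-function local linear regression and beyond, Biometrika 109 (2022) 439–455.

[8] F. Ferraty, P. Vieu, Nonparametric Functional Data Analysis. Theory and Practice, Springer, New York, 2006.

[9] S. Gaïffas, Convergence rates for pointwise curve estimation with a degenerate design, Math. Methods Stat. 14 (2005) 1–27.

[10] P. Hall, J.S. Marron, M.H. Neumann, D.M. Titterington, Curve estimation when the design density is low, Ann. Stat. 25 (1997) 756–770.

[11] I.A. Ibragimov, Some limit theorems for stationary processes, Theory Probab. Appl. 7 (1962) 349–382.

[12] M. Jirak, A. Kneip, A. Meister, M. Pahl, Nonparametric local polynomial regression for functional covariates, arXiv:2504.05819, 2025.

[13] A. Kupavskii, E. Welzl, Lower bounds for searching robots, some faulty, arXiv:1707.05077, 2017.

[14] T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Stat. 10 (1982) 154–166.

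[15] J. Sacks, D. Ylvisaker, Linear estimation for approximately linear models, Ann. Stat. 6 (1978) 1122–1137.

[16] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.
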